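# QuanDA Beyond Two Classes: How Far Quantile Levels Can Replace Class Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance is usually handled by weighting or resampling the observations. Quantile-based discriminant analysis (QuanDA; Tang et al., 2025) instead regresses a binary label on the features at a suitable quantile level. We determine how far this idea extends to $K\ge3$ classes. We consider unweighted, unpenalized population quantile regressions of any dimension, fitted to any subsets of the classes and combined by any rule. Their approximation factor is the worst-case ratio of their balanced error to that of the best classifier whose class indicators are affine in the features.

Without jittering, the best factor is exactly $K/2$ for one-vs-one schemes. It is exactly $\max\{1,\kappa\}$ for schemes that fit all classes together, where $\kappa$ is the largest class proportion divided by the sum of the two smallest. Over all unjittered schemes it has order $\sqrt L$, where $L$ is the number of dyadic intervals occupied by the proportions. It equals one if and only if every three proportions satisfy the triangle inequality. With uniform jitter and its theoretical quantile levels, one-vs-one QuanDA still has factor at least $(K-2)/8$. However, any nonconstant integrable jitter, used with a specially constructed multivariate quantile, brings the factor arbitrarily close to one.

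## 1 Introduction

Imbalanced data often have several rare classes. A clinical study may contain many healthy subjects and a few patients with each subtype of a disease. A useful classifier must separate the rare classes from the common one and also from each other.

For two classes, Tang et al. (2025) observed that the cost-sensitive Bayes rule is a conditional quantile of the label, and that the minimal check loss equals the Bayes risk. Their method, QuanDA, therefore lets the quantile level take the place of class weights. It also adds uniform noise to the label for stability. Quantile models for binary responses go back to Manski (1985), and jittered quantile regression to Machado and Santos Silva (2005). For more classes, Tang et al. experiment with one-vs-one voting and leave the theory open.

Earlier work relevant to this question falls into three groups. The first concerns surrogate losses. The weighted multicategory support vector machine targets the cost-sensitive Bayes rule (Lee et al., 2004), and every discrete loss embeds in a polyhedral surrogate (Finocchiaro et al., 2019). These losses may depend freely on the label, whereas a quantile loss sees only a residual. The second group concerns reductions to binary problems, including output codes and tournaments (Allwein et al., 2000; Beygelzimer et al., 2009; Daniely et al., 2012). The third concerns misspecification. Kalai et al. (2008) showed that thresholded median regression competes with every binary classifier that its features represent or approximate, whatever the law of the label. Dachman-Soled et al. (2015) proved matching statistical query lower bounds for product distributions.

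The argument of Kalai et al. carries over to the binary check loss. Thus two-class quantile regression loses nothing against representable classifiers, at any imbalance. To our knowledge, no previous work determines what is possible with more classes.

We answer this question in three steps. First, we compute the exact loss of the two obvious extensions. One-vs-one fitting loses a factor linear in the number of classes, and joint fitting loses a factor linear in the imbalance. Second, we construct a scheme that loses only $O(\sqrt L)$, where $L$ is at most $K$ and at most logarithmic in the imbalance. For every vector of proportions, no unjittered scheme improves this order. The proof turns the optimality conditions of quantile regression into a multicommodity flow problem. Third, we show that jittering can remove the barrier, although it does not remove the linear growth for one-vs-one QuanDA.

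Section 2 defines the schemes and presents our construction. Section 3 states the results, and Section 4 evaluates them in examples. Section 5 discusses limitations. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 Background and motivation

#### 2.1.1 Balanced risk

Let $X\in\mathbb R^p$ and $Y\in[K]=\{1,\dots,K\}$, with class proportions $\pi_1\ge\dots\ge\pi_K>0$. The risk of a possibly randomized classifier $\phi$ is

$$R(\phi)=\sum_{y=1}^K P\{\phi(X)\ne y\mid Y=y\},$$

which is $K$ times its balanced error. At a posterior vector $\eta$, a Bayes class maximizes $\eta_k/\pi_k$, and the conditional Bayes risk is $\min_k\sum_{y\ne k}\eta_y/\pi_y$.

Call a classifier $h$ *representable* if each indicator $\mathbb I\{h(X)=k\}$ is almost surely an affine function of $X$. For example, if the features are all interactions of order at most $d$ among binary variables, every decision tree of depth $d$ is representable.

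#### 2.1.2 From two classes to three

A *gauge* on a finite-dimensional space is a finite, convex, positively homogeneous function $\rho$ that is positive away from zero. A *quantile* of a random vector $Z$ is a minimizer of $f\mapsto\mathbb E\rho(Z-f)$. In one dimension, the gauges are the positive multiples of the check losses $\rho_\tau(v)=\tau v_++(1-\tau)v_-$. In higher dimensions, the definition includes coordinatewise quantiles and the geometric quantiles of Chaudhuri (1996).

One might code class $y$ by a vector $c_y$ and hope that a good gauge corrects the imbalance. The following example shows the obstacle.

**Example 1.** Let $K=3$, $\pi_1>\pi_2+\pi_3$ and $X\in\{0,1\}^2$. Place class 2 at $(1,0)$ and class 3 at $(1,1)$. Split class 1 so that $(0,1)$ has mass above $\pi_2$ and $(0,0)$ has mass above $\pi_3$. The classes are linearly separable.

The four residuals $r_x=c_Y-f(x)$ of an affine fit are constrained only by

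$$(r_{10}+r_{01})-(r_{11}+r_{00})=c_2-c_3.$$

Move $r_{01}$ onto $r_{10}$, and $r_{00}$ onto $r_{11}$. This preserves the constraint. By subadditivity, it strictly lowers the expected loss unless $r_{01}=r_{00}=0$. Hence every minimizer gives the second feature coefficient zero. Classes 2 and 3 receive identical fitted values for every gauge and coding, so any classifier based on these values has $R\ge1$.

This resembles masking in least-squares classification (Hastie et al., 2009) and the majority theorems of location theory (Witzgall, 1964; Plastria, 2009). In those theorems, the required majority grows with the asymmetry of the gauge. Here one distribution defeats all gauges.

### 2.2 Quantile schemes

A *quantile regression* consists of a nonempty class set $S\subseteq[K]$, a gauge $\rho$, and codes $c_y$ for $y\in S$. Its population fit solves

$$\min_{f\text{ affine}}\ \mathbb E\big[\mathbb I(Y\in S)\,\rho(c_Y-f(X))\big].\tag{1}$$

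A *scheme* is a finite list of such regressions together with a *decoder*, which maps their fitted values to a distribution on $[K]$. A scheme is *pairwise* if every $|S|\le2$, and *joint* if every $S=[K]$. One-vs-rest is a joint scheme. Observations are neither weighted nor subsampled within $S$, and schemes are unjittered unless stated otherwise.

Three constructions will be used. Below, $e_y$ denotes a coordinate vector.

The *one-vs-one scheme* has one scalar regression for each $i<j$, with

$$c_i=0,\qquad c_j=1,\qquad \rho(v)=v_+/\pi_j+v_-/\pi_i.\tag{2}$$

This is a multiple of the check loss at the QuanDA level $\tau=\pi_i/(\pi_i+\pi_j)$.

The *simplex regression* on a set $S$ with $|S|\ge2$ has codes $e_y\in\mathbb R^S$ and fits whose coordinates sum to one. After centering, this is (1) on the sum-zero subspace. Its gauge is

$$\rho(v)=\sum_{y\in S}\frac{(v_y)_+}{\min\{\pi_y,\theta_S\}},\tag{3}$$

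where $\theta_S$ is the sum of the two smallest proportions in $S$.

The third construction is Algorithm 1. Let $B_1,\dots,B_L$ be the nonempty sets of the form $\{y:1\le W\pi_y<2\}$ with $W$ a power of two. Let $W_1<\dots<W_L$ be the corresponding powers. Then

$$L\le\min\{K,\ 2+\log_2(\pi_1/\pi_K)\}.$$

**Algorithm 1. Dyadic quantile scheme**

1. Choose a prime $q\ge\sqrt L$ and distinct points $(s_m,t_m)\in\{0,\dots,q-1\}^2$ for $m\in[L]$.
2. Fit the simplex regression on each $B_\ell$ that has at least two classes.
3. For each $\ell$, group the indices $m>\ell$ by the value of $s_m+\ell t_m$ modulo $q$.
4. For each $\ell$ and each of its nonempty groups $I$, fit a regression on $B_\ell\cup\bigcup_{m\in I}B_m$. In $\mathbb R^I$, code the classes of $B_\ell$ by $0$ and those of $B_m$ by $e_m$. Use the gauge
$$\rho_{\ell,I}(v)=\sum_{m\in I}W_m(v_m)_++W_\ell\max_{m\in I}(v_m)_-.$$

Step 3 is universal hashing (Carter and Wegman, 1979). It keeps the number of groups small while ensuring that two indices rarely share a group.

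All three constructions use a randomized form of loss-based decoding (Allwein et al., 2000). For a list $f$ of fitted values, let $\Lambda_y(f)$ be the total loss of label $y$ over the regressions containing $y$. Assign probability

$$\big(1-\pi_y\Lambda_y(f)\big)_+\tag{4}$$

to class $y$, and give any remaining probability to class 1. The proofs show that the numbers in (4) sum to at most one.

**Remark 1.** The weighted loss $\Lambda_y(f)=\pi_y^{-1}\sum_{k\ne y}(f_k)_+$ of Lee et al. (2004), parametrized by $\sum_kf_k=1$, satisfies Lemma S1.1 with $A=1$. The factors below therefore measure the cost of replacing class weights by a choice of quantile.

## 3 Theoretical Studies

We work under two conditions.

- (C1) There are $K\ge3$ classes with fixed proportions $\pi$. The dimension $p$ and the class distributions are arbitrary, subject to $\mathbb E\|X\|<\infty$.
- (C2) Each regression is solved at the population level without a penalty.

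No quantile model is assumed. Condition (C2) concerns the target of estimation, which is equation (5) of Tang et al. (2025) in the binary jittered case.

The *approximation factor* of a scheme is the least $A$ such that its classifier $\phi$ satisfies

$$R(\phi)\le A\,R(h)$$

for every distribution in (C1), every choice of minimizers and every representable $h$. Taking $X$ independent of $Y$ shows that $A\ge1$. Let $A_{\rm pair}$, $A_{\rm joint}$ and $A_{\rm all}$ be the infima over unjittered pairwise, joint and arbitrary schemes. Put

$$\kappa=\frac{\pi_1}{\pi_{K-1}+\pi_K}.$$

Thus $\kappa\le1$ says that every three class proportions satisfy the triangle inequality.

**Theorem 3.1.** *Assume (C1)–(C2).*

*(a) $A_{\rm pair}=K/2$, and (2) attains this value.*

*(b) Add independent $\mathrm{Unif}[0,1]$ jitter to the responses in (2), keeping the same levels. With any decoder, the resulting one-vs-one QuanDA has factor at least $(K-2)/8$.*

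**Theorem 3.2.** *Under (C1)–(C2), $A_{\rm joint}=\max\{1,\kappa\}$, and the simplex regression on $[K]$ attains this value. Moreover,*

$$A_{\rm all}\ge\frac{3\kappa}{2\kappa+1}.$$

*In particular, $A_{\rm all}=1$ if and only if $\kappa\le1$.*

This also settles when the identity behind QuanDA extends to several classes.

**Corollary 3.3.** *For $K\ge3$, the following holds if and only if $\kappa\le1$. There are a gauge and codes such that, for every $\eta$, the code of each Bayes class minimizes $\sum_y\eta_y\rho(c_y-f)$, and the minimum equals the conditional Bayes risk.*

Our main result gives the order of the best factor for every $\pi$.

**Theorem 3.4.** *Under (C1)–(C2),*

$$\frac{\sqrt L}{64}\le A_{\rm all}\le13\sqrt L.$$

*Algorithm 1 has factor at most $4q+5$.*

The unjittered lower bounds hold in a strong form. Whenever they exceed one, they are approached on linearly separable distributions that do not depend on the scheme. They apply to every minimizer and every decoder. Tuning the levels, codes or decoder with full knowledge of the distribution therefore does not help.

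The restriction to unjittered schemes is essential.

**Theorem 3.5.** *Assume (C1)–(C2). Let $U$ be a nonconstant integrable real random variable independent of $(X,Y)$, and let $\varepsilon>0$. There is a single joint quantile regression in dimension $2K+2$, with $U$ added to one response coordinate, that has factor at most $1+\varepsilon$ with a suitable decoder.*

Tang et al. introduce jittering for stability. When $\kappa>1$, it also enlarges what unweighted quantile regression can achieve at the population level.

## 4 Numerical Illustration

Table 1 evaluates the theorems and involves no simulation. Its first two rows use the proportions in Section S2 of Tang et al. (2025).

**Table 1.** Best approximation factors of unjittered schemes.

| Class proportions | Pairwise | Joint | All schemes |
|---|---|---|---|
| $8:1:1$ | $3/2$ | $4$ | between $4/3$ and $3/2$ |
| $18:1:1$ | $3/2$ | $9$ | between $27/19$ and $3/2$ |
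| $2:1:1$ | $3/2$ | $1$ | $1$ |
| $\pi_y\propto1/y$, $K=10^4$ | $5000$ | about $5000$ | between $1.49$ and $25$ |

In the two three-class settings of that paper, unjittered one-vs-one is close to optimal. For the long-tailed proportions in the last row, $L\le15$, and Algorithm 1 with $q=5$ improves the guarantee two-hundredfold.

## 5 Conclusion and Limitations

In terms of the population approximation factor, an unjittered quantile replaces class weights without loss exactly when the class proportions satisfy the triangle inequality. In general, the smallest unjittered factor has order $\sqrt L$. A suitable jittered regression brings it arbitrarily close to one.

The constants in Theorem 3.4 are far apart, and we have not determined the exact factor of jittered one-vs-one QuanDA. Apart from Example 1, our hard distributions have small error rates, so the theorems concern ratios of errors. We prove no lower bounds for penalized fits and no sample-size rates. Finally, Theorem 3.5 is an existence result whose loss contains a large constant. A well-conditioned version would be of practical interest.

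# SUPPLEMENTARY MATERIAL

## S1 Two Lemmas

The first lemma gives all the upper bounds. It is a multi-class form of the rounding argument of Kalai et al. (2008).

**Lemma S1.1.** *Suppose that functions $\Lambda_y\ge0$ and points $f_1,\dots,f_K$ satisfy the following.*

*(i) $\sum_{y\in J}\pi_y\Lambda_y(f)\ge|J|-1$ for every $f$ and every $J\subseteq[K]$ with $|J|\ge2$.*

*(ii) $\pi_y\Lambda_y(f_k)\le A\,\mathbb I(y\ne k)$ for all $y,k$.*

*Then (4) defines a decoder. Applied to any affine minimizer of $\mathbb E\Lambda_Y(f(X))$, it gives $R(\phi)\le A\,R(h)$ for every representable $h$.*

*Proof of Lemma S1.1.* The inequality in (i) is trivial for $|J|\le1$. Applying it to $J=\{y:\pi_y\Lambda_y(f)<1\}$ shows that the numbers in (4) sum to at most one. The decoder misses label $y$ with probability at most $\pi_y\Lambda_y(f)$. If $h$ is representable, then $f_{h(X)}$ is affine in $X$. Therefore

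$$R(\phi)\le\mathbb E\Lambda_Y(f(X))\le\mathbb E\Lambda_Y(f_{h(X)})\le A\,R(h).\qquad\square$$

Fitting the regressions of a scheme separately minimizes their total loss, so the lemma applies to schemes.

For the lower bounds, fix a nonempty collection $\mathcal D$ of pairs of classes, called *demands*. Fix also *capacities* $C_{ak}\ge0$ for ordered pairs $a\ne k$.

Given $S\subseteq[K]$, a *route* for a demand $\{i,j\}\subseteq S$ is a walk in $[K]$ from one member $i$ to the other member $j$, with at most three steps. A step from $k$ to $k'$ has one of two types.

- A *forward* step $k\to k'$ requires $k\in S$ and places load $\pi_i/\pi_k$ on $(k,k')$.
- A *backward* step $k\leftarrow k'$ requires $k'\in S$ and places load $\pi_j/\pi_{k'}$ on $(k',k)$.

Steps with $k=k'$ are omitted. Call $S$ *routable* if the demands contained in $S$ have random routes whose total expected load on each $(a,k)$ is at most $C_{ak}$.

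**Lemma S1.2.** *For every $\delta>0$, there are a linearly separable distribution with proportions $\pi$ and a representable $h$ with the following property. For every unjittered scheme whose class sets are all routable, and every choice of its minimizers,*

$$\frac{R(\phi)}{R(h)}\ge\frac{|\mathcal D|}{\sum_{a\ne k}(C_{ak}+\delta)}.$$

*Proof of Lemma S1.2.* **The distribution.** Form a table with rows indexed by $[K]\cup\mathcal D$ and columns indexed by $[K]$. For a small $r>0$, populate these cells:

- For $D\in\mathcal D$ and $i\in D$, cell $(D,i)$ has label $i$ and mass $r\pi_i$.
- For $a\ne k$, cell $(a,k)$ has label $a$ and mass $r\pi_a(C_{ak}+\delta)$.
- Cell $(a,a)$ has the remaining mass of class $a$.

Choose $r$ so small that each diagonal cell has mass above $3r|\mathcal D|$. The features are the row and column indicators, so an affine fit is a row effect plus a column effect. The scores $2\mathbb I(\text{row}=y)+\mathbb I(\text{column}=y)$ separate the classes. The rule $h$ that reports the column is representable, and

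$$R(h)=r\sum_{a\ne k}(C_{ak}+\delta).$$

**A dual certificate.** Fix a regression with routable class set $S$, and consider only the cells with labels in $S$. Let $G=\partial\rho(0)$. This set is convex and contains zero, and $\rho(v)=\max_{g\in G}\langle g,v\rangle$.

Let $f^\circ$ depend only on the row and minimize the loss within each row. It fits exactly any row containing a single class of $S$. For a demand $D=\{i,j\}\subseteq S$, routed from $i$ to $j$, optimality in row $D$ gives subgradients $g_i,g_j\in G$ at the two residuals with $\pi_ig_i+\pi_jg_j=0$. Put $\gamma_D=r\pi_ig_i$. Then

$$\gamma_D\in r\pi_iG,\qquad-\gamma_D\in r\pi_jG.\tag{5}$$

Build an array $z$ on the cells, starting from zero. For each such demand, do the following.

- Put $\gamma_D$ in $(D,i)$ and $-\gamma_D$ in $(D,j)$.
- For each step $k\to k'$, add $\gamma_D$ to $(k,k')$ and $-\gamma_D$ to $(k,k)$.
- For each step $k\leftarrow k'$, add $-\gamma_D$ to $(k',k)$ and $\gamma_D$ to $(k',k')$.

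Then average over the random routes.

Every row of $z$ sums to zero. Each step moves $\gamma_D$ from the sum of column $k$ to that of column $k'$. The route thus carries the surplus in column $i$ to the deficit in column $j$, and every column also sums to zero.

By (5) and the definition of load, $z(a,k)\in r\pi_aC_{ak}G$ for $a\ne k$. There are at most $3|\mathcal D|$ steps, so $z(a,a)\in3r|\mathcal D|G$. Hence, in every cell of a row $a\in S$, we have $z\in\lambda G$ for some $\lambda$ strictly below the mass of the cell.

**Every fit ignores the column.** Write $m$ for the cell masses. For any affine $f$,

$$\sum m\,\rho(c_Y-f)\ge\sum\langle z,c_Y-f\rangle=\sum\langle z,c_Y\rangle.$$

The inequality holds cell by cell, and it is an equality at $f^\circ$. Every minimizer must therefore give equality in every cell. In a row $a\in S$, the strict bound on $\lambda$ forces the residual to vanish. That row meets every column, so all column effects are equal.

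Thus each regression in the scheme gives the same value to the two cells in any row $D$. Each of these cells has conditional probability $r$ within its class. Together they contribute at least $r$ to the risk of any decoder, so $R(\phi)\ge r|\mathcal D|$. $\square$

In each application we let $\delta\downarrow0$.

## S2 Proof of Theorem 3.1

**Part (a).** For (2),

$$\pi_i\rho(-f)+\pi_j\rho(1-f)\ge f_++(1-f)_+\ge1.$$

Summing over the pairs in $J$ gives condition (i) of Lemma S1.1, because $\binom{|J|}2\ge|J|-1$. Let $f_k$ equal the code of $k$ in regressions containing $k$, and $1/2$ in the others. Then $\Lambda_k(f_k)=0$, and for $y\ne k$,

$$\pi_y\Lambda_y(f_k)=1+(K-2)/2=K/2.$$

For the lower bound, let every pair be a demand. Set $C_{a1}=1$ for $a\ne1$ and all other capacities to zero. Route $\{i,1\}$ by $i\to1$, and any other pair by $i\to1\leftarrow j$. Every set of at most two classes is then routable. Lemma S1.2 gives the bound $\binom K2/(K-1)=K/2$.

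**Part (b).** Fix $i<j$ and $\tau=\pi_i/(\pi_i+\pi_j)$. We may use $\rho_\tau$ in place of its multiple in (2). The averaged loss $\mathbb E\rho_\tau(c_y+U-f)$ is convex and continuously differentiable, with derivative $P(c_y+U<f)-\tau$.

Define the *margin* $\mu$ by $f=1-(1-\tau)\mu$ on class $i$ and by $f=1+\tau\mu$ on class $j$. Put $\nu=\pi_i(1-\tau)=\pi_j\tau$. For $0\le\mu\le1/\tau$, a cell of conditional probability $x$ contributes derivative $\pm\nu x(1-\mu)$, with plus for class $i$ and minus for class $j$. The loss is strictly convex near $\mu=1$.

Take $\epsilon\in(0,1)$ with $1+\epsilon<1/\tau$ for every pair. The features are $K$ column indicators, numerical features $z_1,\dots,z_K$, and one indicator for each pair in $[K-1]$. Feature $z_a$ vanishes outside class $a$. Class $K$ is a single point in column $K$ with $z_K=1$. Each class $a<K$ has the cells below, where the common constant $B$ normalizes the probabilities.

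| Cell | Column | $z_a$ | Probability given $Y=a$ |
|---|---|---|---|
| bulk | $a$ | $1$ | $B$ |
| stray | $K$ | $1/2$ | $4\epsilon B/(1-\epsilon)$ |
| anchor, one for each $k\in[K]$ | $k$ | $1/(1+\epsilon)$ | $\epsilon^2B$ |
| shared, one for each $b<K$, $b\ne a$ | $a$ | $0$ | $\epsilon B$ |

The indicator of $\{a,b\}$ equals one exactly on the two corresponding shared cells.

Suppose $j<K$. Start from

$$f=1-(1-\tau)(1+\epsilon)z_i+\tau(1+\epsilon)z_j.$$

For pairs containing exactly one of $i,j$, add a multiple of the pair indicator to make the margin one on that class's shared cell. Within either class, $x(1-\mu)$ then equals $-\epsilon B$ on the bulk, $2\epsilon B$ on the stray cell, and $\epsilon B$ on the shared cell of $\{i,j\}$. It vanishes on all other cells.

All partial derivatives of the objective vanish:

- For $z_i$ and $z_j$, the bulk cancels the stray cell, whose feature value is $1/2$.
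- For columns $i$ and $j$, the bulk cancels the shared cell.
- For column $K$ and the indicator of $\{i,j\}$, the two classes cancel each other.
- The intercept is the sum of the column indicators, and the other features receive no contribution.

Thus $f$ is a minimizer. If $j=K$, the fit $f=\tau+z_K$ has margin one everywhere and is a minimizer.

In both cases the anchors of class $i$ have margin one. Strict convexity there forces every minimizer to take the same values on them. These anchors differ only in their columns, so all column effects are equal. Every pairwise fit is therefore constant on each pair of shared cells, and $R(\phi)\ge\binom{K-1}2\epsilon B$.

The column rule has risk

$$(K-1)B\Big\{\frac{4\epsilon}{1-\epsilon}+(K-1)\epsilon^2\Big\}.$$

The ratio of these two quantities tends to $(K-2)/8$ as $\epsilon\downarrow0$. $\square$

## S3 Proofs of Theorem 3.2 and Corollary 3.3

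*Proof of Theorem 3.2.* Consider the simplex regression on any set $S$, and let $J\subseteq S$ have at least two elements. Write $\pi(J)=\sum_{y\in J}\pi_y$. For $y\in J$, put

$$g^y=e_y/\pi_y+\mathbf 1_{S\setminus J}/\pi(J).$$

Since $\pi(J)\ge\theta_S$, each coordinate of $g^y$ lies between zero and the corresponding coefficient in (3). Hence $\rho(v)\ge\langle g^y,v\rangle$. Also $\sum_{y\in J}\pi_yg^y=\mathbf 1_S$. Because $f$ sums to one,

$$\sum_{y\in J}\pi_y\rho(e_y-f)\ge|J|-1.\tag{6}$$

For $S=[K]$, take $f_k=e_k$. If $y\ne k$, then

$$\pi_y\rho(e_y-e_k)=\max\{1,\pi_y/\theta_S\}\le\max\{1,\kappa\}.$$

Lemma S1.1 gives the upper bound.

For the lower bound on $A_{\rm joint}$, write $i=K-1$ and $j=K$. Take the single demand $\{i,j\}$, with

$$C_{1i}=\pi_j/\pi_1,\qquad C_{1j}=\pi_i/\pi_1$$

and all other capacities zero. The route $i\leftarrow1\to j$ shows that $[K]$ is routable. The total capacity is $1/\kappa$, so $A_{\rm joint}\ge\kappa$.

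For arbitrary schemes, add the demands $\{i,1\}$ and $\{j,1\}$, and the capacities $C_{i1}=C_{j1}=1$. If $1\in S$, use whichever of $i\to1$, $j\to1$ and $i\leftarrow1\to j$ are needed. If $1\notin S$, the only possible demand is $\{i,j\}$, and we use $i\to1\leftarrow j$. Every $S$ is routable, so $A_{\rm all}\ge3/(2+1/\kappa)$. This exceeds one exactly when $\kappa>1$. $\square$

*Proof of Corollary 3.3.* If $\kappa\le1$, the simplex regression has $\rho(e_y-e_k)=\mathbb I(y\ne k)/\pi_y$. Its loss at any $f$ dominates the expected cost of the decision (4), so it is at least the conditional Bayes risk. The code of a Bayes class attains that risk.

Conversely, suppose the identity holds. On the region where $k$ is a Bayes class,

$$\sum_y\eta_y\rho(c_y-c_k)=\sum_{y\ne k}\eta_y/\pi_y.$$

This region has nonempty interior in the probability simplex, so the coefficients agree. That is condition (ii) of Lemma S1.1 with $A=1$. Evaluating the identity at $\eta_y=\pi_y\mathbb I(y\in J)/\pi(J)$ gives condition (i). Thus $A_{\rm joint}=1$, and Theorem 3.2 gives $\kappa\le1$. $\square$

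## S4 Proof of Theorem 3.4

**Upper bound.** We verify Lemma S1.1 for Algorithm 1. Suppose $J$ meets $d$ of the sets $B_\ell$. By (6), the simplex regressions contribute at least $|J|-d$ to $\sum_{y\in J}\pi_y\Lambda_y$.

For each of these $d$ sets $B_\ell$ except the last, choose $y\in J\cap B_\ell$ and $y'\in J\cap B_m$ with $m>\ell$. Let $I$ be the group containing $m$ at stage $\ell$, and let $v$ be the fitted value of that regression. Then

$$\pi_y\rho_{\ell,I}(-v)+\pi_{y'}\rho_{\ell,I}(e_m-v)\ge(v_m)_++(1-v_m)_+\ge1.$$

These $d-1$ regressions are distinct, which proves (i).

For (ii), let $f_k$ be the code of $k$ in every regression containing $k$. In the other simplex regressions, let it be any code. In the other regressions of Step 4, let it be the all-ones vector. Then $\Lambda_k(f_k)=0$.

Take $y\in B_m$ and $k\in B_n$ with $y\ne k$. Proportions within $B_m$ differ by a factor below two. Its simplex regression therefore contributes at most $1/\pi_y$ to $\Lambda_y(f_k)$. If $m=n$, nothing else contributes. If $m\ne n$, there are three further contributions.

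- Stage $m$ has at most $q$ regressions, each contributing at most $W_m$.
- At each stage $\ell<m$, exactly one regression contains $y$. The maximum terms of these regressions contribute at most $\sum_{\ell<m}W_\ell\le W_m$ in total.
- Their positive-part terms contribute $W_m$ if $\ell=n$ or if $m$ and $n$ share a group, and zero otherwise.

The congruence $s_m+\ell t_m\equiv s_n+\ell t_n$ has at most one solution modulo $q$. Hence $m$ and $n$ share a group at no more than $\lceil L/q\rceil\le q$ stages. It follows that

$$\pi_y\Lambda_y(f_k)\le1+(2q+2)\pi_yW_m\le4q+5.$$

By Bertrand's postulate we can take $q\le2\sqrt L$, which gives $13\sqrt L$.

**Lower bound.** Choose one class from each of $B_1,B_3,B_5,\dots$. The resulting set $T$ has $N=\lceil L/2\rceil$ classes, and successive proportions differ by a factor of at least two. The bound is trivial if $N=1$, so assume $N\ge2$.

Let $b=\lfloor\sqrt N\rfloor$. Make every pair in $T$ a demand. Set $C_{ak}=11/b$ for distinct $a,k\in T$, and all other capacities to zero. We show that every $S$ is routable.

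Rename the members of $S\cap T$ as $1,2,\dots$ in decreasing order of proportion. Then $\pi_u/\pi_v\le2^{v-u}$ for $u\ge v$. Route each demand from $u$ to $v<u$ according to one of four exhaustive cases. Below, $k$ is uniform on all of $T$. Each stated bound is on the expected load placed on any one ordered pair, summed over the demands in that case. We use $2^{1-b}\le1/b$.

1. If $u\le b$, use $u\to k\leftarrow v$. Both steps have load one, and each class belongs to fewer than $b$ such demands. The load is at most $b/N$.

2. If $u>bv$, use $u\to a\to v$, with $a$ uniform on $\{1,\dots,u-1\}$. For given $u$, there are at most $(u-1)/b$ choices of $v$, so the first steps contribute at most $1/b$. On $(a,v)$, the second steps contribute at most
$$\sum_{u>\max(a,b)}\frac{2^{a-u}}{u-1}\le\frac1b.$$

3. If $v\le b<u\le bv$, use $u\to k\leftarrow1\to v$. The three steps contribute at most
$$\frac bN,\qquad\frac1N\sum_{v\ge1}bv\,2^{1-v}=\frac{4b}N,\qquad\sum_{u>b}2^{1-u}\le\frac1b,$$
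respectively.

4. If $b<v<u\le bv$, use $u\leftarrow1\to v$. Each step contributes at most $\sum_{a>b}2^{1-a}\le1/b$.

The total is at most $6b/N+5/b\le11/b$, as required. Lemma S1.2 now gives

$$A_{\rm all}\ge\frac{\binom N2}{11N(N-1)/b}=\frac b{22}\ge\frac{\sqrt{L/8}}{22}\ge\frac{\sqrt L}{64}.\qquad\square$$

## S5 Proof of Theorem 3.5

A gauge has no preferred scale. The idea is to let the jitter supply one through a two-dimensional geometric quantile.

Let $s_0$ minimize $\mathbb E\sqrt{1+(s+U)^2}$, and put

$$u=\mathbb E\big[\{1+(s_0+U)^2\}^{-1/2}\big],\qquad H(t,s)=\mathbb E\sqrt{t^2+(s+U)^2}-ut.$$

Since $U$ is nonconstant, $u<1$. The function $H$ is convex and coercive, and its gradient vanishes at $(1,s_0)$. If $(t,s)$ is any minimizer, equality in the triangle inequality at the midpoint gives $s+U=t(s_0+U)$ almost surely. This forces $(t,s)=(1,s_0)$. Hence every minimizing sequence converges to $(1,s_0)$.

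For a nonnegative $K\times K$ matrix $Q$, write

$$\operatorname{cost}(Q)=\sum_{y\ne k}Q_{yk}/\pi_y,\qquad\operatorname{marg}(Q)=(Q\mathbf1,\ Q^\top\mathbf1,\ \mathbf1^\top Q\mathbf1).$$

For $M>0$, $\alpha,\beta\in\mathbb R^K$ and $t,s\in\mathbb R$, define

$$\rho_M(\alpha,\beta,t,s)=\min_{Q\ge0}\Big\{\operatorname{cost}(Q)+M\|(\alpha,\beta,t)-\operatorname{marg}(Q)\|_1\Big\}+M\big(\sqrt{t^2+s^2}-ut\big).$$

The first term is a transport cost with penalized marginals, and its minimum is attained. Both terms are nonnegative, convex and positively homogeneous. If their sum vanishes, then $t=s=0$, so $Q=0$ and $\alpha=\beta=0$. Thus $\rho_M$ is a gauge.

Use the response $(e_Y,0,0,U)$, and set

$$\Lambda_y^M(f)=\mathbb E\rho_M\big((e_y,0,0,U)-f\big)-MH(1,s_0)\ge0.$$

The population fit minimizes $\mathbb E\Lambda_Y^M(f(X))$. At $f_k=-(0,e_k,1,s_0)$, the choice $Q=e_ye_k^\top$ gives

$$\pi_y\Lambda_y^M(f_k)\le\mathbb I(y\ne k).\tag{7}$$

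Fix $J$ with $|J|\ge2$. We claim that

$$\liminf_{M\to\infty}\ \inf_f\sum_{y\in J}\pi_y\Lambda_y^M(f)\ge|J|-1.\tag{8}$$

Along a sequence attaining the lower limit, take points $f=-(a,\beta,t,s)$ within $1/M$ of the infimum. Let $Q^y$, $y\in J$, be the corresponding optimal matrices. By (7), the objective stays bounded. Therefore $H(t,s)\to H(1,s_0)$, so $t\to1$, and

$$\|(e_y+a,\beta,t)-\operatorname{marg}(Q^y)\|_1\to0\qquad(y\in J).$$

The matrices are bounded, so we may pass to a convergent subsequence. In the limit, each $Q^y$ has total mass one, row sums $e_y+a$ and column sums $\beta$. Hence $\sum_ka_k=0$. The inequality $e_y+a\ge0$ holds for two different values of $y$, which gives $a\ge0$. Thus $a=0$ and $Q^y=e_y\beta^\top$, with $\beta$ a probability vector. The limiting objective is at least

$$\sum_{y\in J}\pi_y\operatorname{cost}(Q^y)=\sum_{y\in J}(1-\beta_y)\ge|J|-1,$$

which proves (8).

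There are finitely many sets $J$. For large $M$, (7) and (8) show that the functions $(1+\varepsilon)\Lambda_y^M$ satisfy Lemma S1.1 with $A=1+\varepsilon$. Rescaling the loss does not change the fit. $\square$
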